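# A Scaling Proof for Generalized Dual Discriminator GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual discriminator generative adversarial networks train one generator against two discriminators with opposite preferences. Chandana, Srivastava, Kurri and Lalitha showed that this game amounts to minimizing a weighted sum of an $f$-divergence and a reverse $f$-divergence, and they solved it explicitly for a pair of $\alpha$-losses. We derive the explicit solution from a single scaling identity. One use of the identity gives the optimal discriminators, and a second gives the optimal generator and the value of the game. The argument needs no differentiation, no Jensen's inequality and no limits in $\alpha$. We also give a short, complete proof of the reduction for arbitrary losses, valid for all distributions on any measurable space. Along the way, we restore two additive constants missing from the original statements.

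## I. Introduction

Generative adversarial networks (GANs) [1] fit a distribution through a game between a generator and a discriminator. When the discriminator is unrestricted, the generator is in effect minimizing a divergence. This is the Jensen–Shannon divergence in [1], and a more general $f$-divergence in [2], [3]. Dual discriminator GANs (D2 GANs) [4] counter mode collapse with a second discriminator, so that both directions of the Kullback–Leibler (KL) divergence enter the objective.

Chandana *et al.* [5] extended this reduction in two forms. For $\alpha$-losses, they identify the divergences, the optimal players and the value [5, Theorem 1]. For arbitrary losses, they express $f$ as a supremum [5, Theorem 2]. Most of the work lies in the first form. Its proof finds a stationary point, tests a second derivative, regroups four power terms, and then applies Jensen's bound $\mathbf D_f\ge f(1)$. A further limit computation recovers D2 GANs.

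The shortest earlier route that we know is due to Basioti and Moustakides [6]. They consider one discriminator, but their power losses (Subclass A1) cover each half of the $\alpha$-loss game, up to constants. They solve two scalar extremal problems by differentiation, one for each player. Power objectives also appear in [7]–[9]. For general losses, the link between optimal risk and $f$-divergence is classical [10], [11], and it was applied to GANs in [3], [12].

In this work, we replace both extremal calculations with a symmetry. Rescaling the discriminator's output moves any likelihood ratio to $1$, where the problem is just the fact that $\alpha$-loss decreases in $\alpha$. We obtain the following.

- A scaling identity (Lemma 1) solves the $\alpha$-loss game for all $0<\alpha_1<\alpha_2\le\infty$ (Theorem 1). D2 GANs are one of the cases covered, rather than a limit.
- For arbitrary losses, one computation serves both discriminators (Theorem 2). We also justify the exchange of supremum and integral, which [5] writes only for sums.

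Section II fixes notation. Sections III and IV treat $\alpha$-losses and arbitrary losses, and Section V compares the proofs with earlier ones. The Appendix contains the complete proofs, which use no result from the works cited.

## II. Preliminaries

Throughout, $\mathbb R^+=(0,\infty)$. Distributions $P,Q$ on a measurable space $\mathcal X$ have densities $p,q$ with respect to a $\sigma$-finite measure $\mu$, for instance $P+Q$.

### A. $f$-Divergences

For convex $f:[0,\infty)\to(-\infty,\infty]$, let

$$\mathbf D_f(P\|Q)=\int q\,f(p/q)\,d\mu .$$

As usual, the integrand on $\{q=0\}$ is $p\,f'(\infty)$, where $f'(\infty)=\lim_{u\to\infty}f(u)/u$ and $0\cdot\infty=0$. Following [5], we do not require $f(1)=0$.

### B. $\alpha$-Loss

For $\alpha\in(0,\infty]$ and $t>0$, the $\alpha$-loss [13] is

$$\ell_\alpha(t)=\int_t^1 r^{-1/\alpha}\,dr .$$

This equals $-\log t$ for $\alpha=1$, $1-t$ for $\alpha=\infty$, and $\frac{\alpha}{\alpha-1}(1-t^{1-1/\alpha})$ otherwise. We use two familiar properties of the deformed logarithm $-\ell_\alpha$ (see, e.g., [14]):

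$$\ell_\alpha(ts)=\ell_\alpha(t)+t^{1-1/\alpha}\,\ell_\alpha(s), \tag{1}$$

$$\ell_{\alpha_2}(s)<\ell_{\alpha_1}(s)\qquad\text{if }\alpha_1<\alpha_2\text{ and }s\ne1. \tag{2}$$

For (1), split the integral at $t$ and rescale the part between $ts$ and $t$. For (2), raising $\alpha$ lowers the integrand on $r<1$. It raises the integrand on $r>1$, but there the integral runs backwards. Note also that $\ell_\alpha(1)=0$.

### C. Dual Discriminator GANs

Fix $c_1,c_2>0$ and $\ell_1,\ell_2:\mathbb R^+\to\mathbb R$. Let $P_d$ be the data distribution and $P_g$ the distribution produced by the generator $G$. The game in [5] is $\inf_G\sup_{D_1,D_2}V$, where

$$\begin{aligned}V={}&c_1\mathbb E_{P_d}[-\ell_1(D_1)]+\mathbb E_{P_g}[\ell_2(D_1)-1]\\&+\mathbb E_{P_d}[\ell_2(D_2)-1]+c_2\mathbb E_{P_g}[-\ell_1(D_2)].\end{aligned}$$

Collecting each discriminator's terms under one integral gives

$$V=J_{c_1}(P_d,P_g;D_1)+J_{c_2}(P_g,P_d;D_2)-2, \tag{3}$$

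$$J_c(P,Q;D)=\int\big(q\,\ell_2(D)-c\,p\,\ell_1(D)\big)\,d\mu .$$

As in [5], the players have sufficient capacity. For the generator, this means that $P_g=P_d$ is achievable. Each discriminator ranges over all measurable $D:\mathcal X\to\mathbb R^+$ for which $J_c$ exists in $(-\infty,\infty]$. This includes every $D$ whose expectations above are finite.

The two discriminators are chosen independently. By (3), it therefore suffices to study $\sup_D J_c(P,Q;D)$ for a general triple $(c,P,Q)$.

## III. Dual Discriminator $\alpha$-GANs

Take $\ell_1=\ell_{\alpha_1}$ and $\ell_2=\ell_{\alpha_2}$, with $0<\alpha_1<\alpha_2\le\infty$. Define

$$\kappa=\Big(\frac1{\alpha_1}-\frac1{\alpha_2}\Big)^{-1},\qquad \beta=\kappa\Big(1-\frac1{\alpha_2}\Big)=1+\kappa\Big(1-\frac1{\alpha_1}\Big). \tag{4}$$

For $v\ge0$, put

$$h(v,t)=\ell_{\alpha_2}(t)-v\,\ell_{\alpha_1}(t),\qquad \psi(v)=\sup_{t>0}h(v,t).$$

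As a supremum of affine functions, $\psi$ is convex. Moreover, $\psi(v)\ge h(v,1)=0$.

**Lemma 1.** *For $c,s>0$ and $u\ge0$,*

$$h(cu,c^\kappa s)=h(cu,c^\kappa)+c^\beta h(u,s). \tag{5}$$

*Consequently, for each $v>0$, the unique maximizer of $h(v,\cdot)$ is $v^\kappa$.*

*Proof Sketch.* Apply (1) to both losses, then put $u=1$ and use (2). Appendix A has the details.

**Theorem 1.** *Let $P_d,P_g$ have positive densities $p_d,p_g$. Then*

$$D_1^*=\Big(\frac{c_1p_d}{p_g}\Big)^{\kappa},\qquad D_2^*=\Big(\frac{c_2p_g}{p_d}\Big)^{\kappa}$$

*are optimal discriminators. With $f_c(u)=\psi(cu)/c$ and $V^*=\psi(c_1)+\psi(c_2)-2$,*

$$\sup_{D_1,D_2}V=c_1\mathbf D_{f_{c_1}}(P_d\|P_g)+c_2\mathbf D_{f_{c_2}}(P_g\|P_d)-2, \tag{6}$$

*and also*

$$\sup_{D_1,D_2}V=V^*+c_1^\beta\,\mathbf D_\psi(P_d\|P_g)+c_2^\beta\,\mathbf D_\psi(P_g\|P_d). \tag{7}$$

*The infimum over $G$ is $V^*$, and it is attained exactly when $P_g=P_d$.*

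*Proof Sketch.* Lemma 1 maximizes the integrand of $J_c$ at every point, which gives (6). Maximizing (5) over $s$ and integrating gives (7), whose last two terms vanish only at $P_g=P_d$. Appendix B has the details.

Positive densities are implicit in [5], since otherwise $D_1^*$ and $D_2^*$ are not $\mathbb R^+$-valued. Remark 3 removes this assumption from the other conclusions.

**Remark 1 (Closed forms).** Suppose $\alpha_1,\alpha_2\notin\{1,\infty\}$, and write $A_i=\alpha_i/(\alpha_i-1)$. Then $\kappa=\frac{\alpha_1\alpha_2}{\alpha_2-\alpha_1}$, $\beta=\frac{\alpha_1\alpha_2-\alpha_1}{\alpha_2-\alpha_1}$, and for $v>0$,

$$\psi(v)=h(v,v^\kappa)=A_2(1-v^\beta)-A_1(v-v^\beta).$$

Hence

$$f_c(u)=-A_1\big(u-c^{\beta-1}u^\beta\big)-A_2c^{\beta-1}u^\beta+\frac{A_2}{c},$$

$$V^*=-A_1(c_1+c_2)+(A_1-A_2)\big(c_1^\beta+c_2^\beta\big)+\frac{2}{\alpha_2-1}.$$

Without their last terms, these are the function and the value printed in [5, Theorem 1]. Thus both the objective and the value there omit the constant $2A_2-2=2/(\alpha_2-1)$, which does not affect the optimal players. To see that the constant is needed, take $c_1=c_2=1$ and $P_g=P_d$. Then $D_1^*=D_2^*=1$ and $V=-2$, whereas the printed value is $-2A_2$.

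**Remark 2 (D2 GANs).** At $(\alpha_1,\alpha_2)=(1,\infty)$, we have $\kappa=\beta=1$ and $\psi(v)=v\log v-v+1$. So $\mathbf D_\psi$ is the KL-divergence, $V^*=\sum_i c_i(\log c_i-1)$, and (7) is the objective found in [4].

## IV. Generalized Dual Discriminator GANs

Arbitrary losses have no scaling law, and optimal discriminators may fail to exist. The reduction (6) still holds.

**Theorem 2.** *Let $\ell_1,\ell_2:\mathbb R^+\to\mathbb R$ be any functions, and define the convex function*

$$f_c(u)=\sup_{t>0}\Big(-u\,\ell_1(t)+\frac{\ell_2(t)}{c}\Big),\qquad u\ge0. \tag{8}$$

*Then (6) holds for all $P_d$ and $P_g$, with $+\infty$ allowed. In particular, over any family of generators,*

$$\inf_G\sup_{D_1,D_2}V=\inf_G\Big(c_1\mathbf D_{f_{c_1}}(P_d\|P_g)+c_2\mathbf D_{f_{c_2}}(P_g\|P_d)\Big)-2 .$$

*Proof Sketch.* By (3), all that is needed is

$$\sup_D J_c(P,Q;D)=\int\sup_{t>0}\big(q\,\ell_2(t)-c\,p\,\ell_1(t)\big)\,d\mu=c\,\mathbf D_{f_c}(P\|Q). \tag{9}$$

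For the first equality, the discriminator picks the best of $n$ fixed outputs, and $n\to\infty$. The second is the definition of $f_c$. Appendix C has the details.

The constant $-2$ is dropped in [5, Theorem 2]. The example $\ell_1=\ell_2=0$ shows that it is needed for the values to be equal.

**Remark 3 (Vanishing densities).** For $\alpha$-losses, (8) equals $\psi(cu)/c$, so (6) holds for all distributions. So does (7), because identity (10) in Appendix B holds for all $u\ge0$, and an affine term $a+bu$ contributes $\int(aq+bp)\,d\mu=a+b$ to any divergence. Finally, $\psi(0)\ge\ell_{\alpha_2}(1/2)>0$ and $\psi'(\infty)\ge-\ell_{\alpha_1}(2)>0$. The integrand of $\mathbf D_\psi$ is therefore positive wherever $p\ne q$, and $P_g=P_d$ remains the only minimizer.

## V. Discussion

The table shows how each part of the $\alpha$-loss theorem is obtained.

| Step | In [5] | By the method of [6] | Here |
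|---|---|---|---|
| Optimal discriminator | Stationary point and second derivative | Sign of a derivative | Put $u=1$ in (5) |
| Optimal generator and value | Regrouping, convexity and Jensen's bound | Recentering, then differentiating the maximum | Maximize (5) over $s$ |
| Logarithmic cases | Separate limit computation | Included | Included |

Removing an affine term of known mean, so that a nonnegative integrand remains, is an idea already present in [6]. Here (5) supplies both that term and the remainder, so there is no second extremal problem to solve.

The identity also gives more than the original statement. For $\beta\ne0,1$,

$$\psi(v)=\kappa\,\frac{v^\beta-\beta v+\beta-1}{\beta(\beta-1)},$$

so $\mathbf D_\psi$ is $\kappa$ times a Cressie–Read power divergence [15]. By (7), the generator's objective depends on $(\alpha_1,\alpha_2)$ only through $\beta$, up to a positive factor and an additive constant.

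For Theorem 2, the saving is smaller. Pointwise maximization is the core of our proof, as it is in [5], [11], [12]. We dispense with the second computation in [5] and its conjugate function $uf(1/u)$. The remaining lines cover general spaces and vanishing densities, which the proof in [5] does not treat. Their ingredients are known. The middle expression in (9) is the support-function form of a divergence, which Williamson and Cranko [16] attribute to Gushchin. Selecting the best of finitely many outputs is a standard device; see, e.g., [17, Proposition 5.28].

## Appendix

### A. Proof of Lemma 1

By (1) and (4),

$$\ell_{\alpha_2}(c^\kappa s)=\ell_{\alpha_2}(c^\kappa)+c^{\beta}\ell_{\alpha_2}(s),\qquad \ell_{\alpha_1}(c^\kappa s)=\ell_{\alpha_1}(c^\kappa)+c^{\beta-1}\ell_{\alpha_1}(s).$$

Subtracting $cu$ times the second equation from the first gives (5). With $u=1$ and $c=v$, it reads

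$$h(v,v^\kappa s)=h(v,v^\kappa)+v^\beta\big(\ell_{\alpha_2}(s)-\ell_{\alpha_1}(s)\big).$$

By (2), the last term is negative unless $s=1$. ∎

### B. Proof of Theorem 1

Let $p,q>0$ and $U=p/q$. Then $\mathbb E_Q[U]=1$ and $J_c(P,Q;D)=\mathbb E_Q[h(cU,D)]$. By Lemma 1, $D=(cU)^\kappa$ maximizes the integrand at every point, with value $\psi(cU)\ge0$. This discriminator is therefore allowed and optimal, and

$$\max_D J_c(P,Q;D)=\mathbb E_Q[\psi(cU)]=c\,\mathbf D_{f_c}(P\|Q).$$

Together with (3), this gives $D_1^*$, $D_2^*$ and (6).

Taking the supremum over $s$ in (5) gives

$$\psi(cu)=h(cu,c^\kappa)+c^\beta\psi(u),\qquad u\ge0. \tag{10}$$

The first term on the right is affine in $u$, so at $u=U$ its $Q$-mean is $h(c,c^\kappa)=\psi(c)$. Thus

$$\max_D J_c(P,Q;D)=\psi(c)+c^\beta\,\mathbf D_\psi(P\|Q),$$

and (3) gives (7).

By Lemma 1, $\psi(1)=0$, and $\psi(u)>h(u,1)=0$ for every other $u>0$. Both divergences in (7) are therefore zero if $P_g=P_d$ and positive otherwise. ∎

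### C. Proof of Theorem 2

By (3), it suffices to prove (9). Put $k_t=q\,\ell_2(t)-c\,p\,\ell_1(t)$, which is integrable for each $t$, and let $K=\sup_t k_t$.

*First equality.* Every subset of $\mathbb R^2$ is separable. Choose $t_1,t_2,\dots$ so that the pairs $(\ell_1(t_j),\ell_2(t_j))$ are dense in $\{(\ell_1(t),\ell_2(t)):t>0\}$. Then $K=\sup_j k_{t_j}$ everywhere, so $K$ is measurable and $J_c(P,Q;D)\le\int K\,d\mu$ for every $D$.

Conversely, let $D^{(n)}(x)$ be the first of $t_1,\dots,t_n$ at which $k_t(x)$ is largest. It is measurable and takes finitely many values. By monotone convergence, with the integrable lower bound $k_{t_1}$,

$$J_c(P,Q;D^{(n)})=\int\max_{j\le n}k_{t_j}\,d\mu\ \longrightarrow\ \int K\,d\mu .$$

*Second equality.* Where $q>0$, definition (8) says that $K=c\,q\,f_c(p/q)$. In particular, if $f_c\equiv\infty$, both sides are infinite.

Otherwise, fix $u_0$ with $f_c(u_0)<\infty$, and let $m=\sup_t(-\ell_1(t))$. The function $f_c$ lies above each line in (8), and $f_c(u)\le f_c(u_0)+m(u-u_0)$ for $u>u_0$. Hence $f_c'(\infty)=m$. Where $q=0$, we then have $K=c\,p\,m=c\,p\,f_c'(\infty)$. So $K$ is everywhere $c$ times the integrand of $\mathbf D_{f_c}(P\|Q)$. ∎
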